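# The James–Stein estimator out-of-sample: The best dominance threshold over all exchangeable designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Huber and Leeb (2013) showed that, conditional on the design, the James–Stein estimator fails to dominate maximum likelihood in out-of-sample prediction when $p/n$ tends to a limit in $(1/9,1)$. Their designs are linear images of arrays of i.i.d. variables with four moments. We show that no distribution of the regressors improves this constant. In the linear model with Gaussian errors of known variance, dominance fails above $1/9$, with probability tending to one, for i.i.d. rows from an arbitrary distribution and for an arbitrary covariance matrix in the prediction period. (A singular design counts as a failure.) For rows drawn at random without replacement from a finite population, with limiting sampling fraction $f<1$, we determine the best threshold over all populations. It increases from $1/9$ at $f=0$ to $1/2$ as $f\to1$. Gaussian populations attain it, and designs whose leverage scores have non-vanishing variance do not.

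**AMS subject classifications:** 62J07, 62M20, 60B20

## 1 Introduction

Whether shrinkage improves prediction at new design points depends on how the training design was generated. We ask how favorable a randomly sampled design can be.

Let $Y=X\beta+u$, where $X$ is $n\times p$ with $n\ge p\ge3$, and where $u\sim N(0,I_n)$. If the regressors in the prediction period have the positive definite second-moment matrix $\Sigma$, then the out-of-sample prediction error of an estimator $\tilde\beta$ is

$$\rho_2(\tilde\beta,\beta,X)=\mathbb E\big[(\tilde\beta-\beta)'\Sigma(\tilde\beta-\beta)\big].$$

The mean is taken over $u$ only. We compare the maximum-likelihood estimator $\hat\beta_{ML}=(X'X)^{-1}X'Y$ with

$$\hat\beta(c)=\Big[1-\frac{cp}{\hat\beta_{ML}'X'X\hat\beta_{ML}}\Big]\hat\beta_{ML},\qquad c>0,$$

through the worst-case relative error

$$W(c)=\sup_{\beta\in\mathbb R^p}\frac{\rho_2(\hat\beta(c),\beta,X)}{\rho_2(\hat\beta_{ML},\beta,X)}.$$

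We say that $\hat\beta(c)$ dominates if $W(c)\le1$, and we set $W(c)=\infty$ if $X'X$ is singular. The James–Stein estimator has $c=(p-2)/p$, and we write $W_{JS}$ for its value of $W$.

For Gaussian regressors, shrinkage improves on maximum likelihood when the error is averaged over $X$; see Baranchik (1973) and Dicker (2013). Huber and Leeb (2013) found a different picture conditional on $X$. They take $X=V\Sigma^{1/2}$, where $V$ has i.i.d. standardized entries with a density and a finite fourth moment, and they let $p/n\to t\in(0,1)$. The limit of $W_{JS}$ then exceeds one exactly when $t>1/9$.

The constant $1/9$ comes from the Marchenko–Pastur law, which can fail for mixtures, dummy variables or heavy-tailed rows, and under covariate shift. So a different design distribution might allow dominance at larger values of $p/n$. We prove that this never happens for i.i.d. rows, and that the limit of $W(c)$ found by Huber and Leeb is an asymptotic lower bound for all such designs. Sampling without replacement does allow an improvement, and we determine the best possible threshold for each sampling fraction below one. See Theorems 3 and 4.

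The problem turns on the ratio of the trace of $\Sigma(X'X)^{-1}$ to its largest eigenvalue. Earlier work treats these two quantities separately. The limit of the extreme eigenvalue in Bai and Yin (1993) has been extended to wider classes of designs by Tikhomirov (2015) and by Chafaï and Tikhomirov (2018). Such results identify designs that behave like Gaussian ones, but they do not exclude better ones. Closest in spirit to our work is Mourtada (2022). He shows that the expected trace is at least $p/(n-p+1)$ for i.i.d. rows with second-moment matrix $\Sigma$, so that Gaussian rows are nearly optimal for least squares. For random subsets of a unit-norm frame, Haikin, Zamir and Gavish (2018) bound the spectral moments of orders two to four from below by those of the law of Wachter (1980).

These bounds do not settle our question, because a larger trace *favors* the James–Stein estimator. We must show that no design can increase the trace without increasing the largest eigenvalue at least in proportion. This is the content of Theorem 2. We know of no earlier sharp distribution-free bound on this ratio.

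Section 2 reduces the problem to the ratio, and Section 3 contains the main results. Section 4 discusses their scope. All proofs are in the appendices.

## 2 Explicit finite-sample results

Set

$$T=(X'X)^{-1/2}\Sigma(X'X)^{-1/2},\qquad \kappa=\frac{\operatorname{trace}(T)}{p\,\lambda_{\max}(T)},$$

with $\kappa=0$ if $X'X$ is singular. The following proposition collects consequences of known risk formulae. The criterion in part (a) goes back to Bock (1975), and part (b) rearranges computations of Huber and Leeb (2013).

**Proposition 1.** *Let $X$ have rank $p$, and let $c>0$.*

*(a) We have $W(c)\le1$ if and only if $\kappa\ge c/2+2/p$. In particular, $W_{JS}\le1$ if and only if $\kappa\ge1/2+1/p$.*

*(b) We have $W(c)=W_p(c,\kappa)$ for a function $W_p$ that is non-increasing in its second argument. As $p\to\infty$,*

$$W_p(c,k)\;\to\;W_\infty(c,k)=\max_{0\le a\le1}\Big[(1-ca)^2+\frac{c^2a(1-a)}{k}\Big],$$

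*uniformly for $(c,k)$ in compact subsets of $(0,\infty)\times(0,1]$.*

For $c=1$, maximizing the quadratic gives

$$W_\infty(1,k)=\frac1{4k(1-k)}\quad\text{if }k\le\tfrac12,\qquad W_\infty(1,k)=1\quad\text{if }k\ge\tfrac12. \tag{1}$$

## 3 Asymptotic bounds

Let $N\ge n$. Consider random $p$-vectors $x_1,\dots,x_N$ and a random positive definite matrix $\Sigma$, jointly independent of $u$, and let $X$ have the rows $x_1',\dots,x_n'$. We call this an *exchangeable design* if the joint law of $(x_1,\dots,x_N,\Sigma)$ is unchanged when the $x_i$ are permuted. There are two main cases.

- The rows are i.i.d. from any distribution, and $\Sigma$ is any non-random positive definite matrix. Here we may take $N=n^2$, so that $n/N\to0$.
- The rows are a simple random sample from a fixed population of $N$ vectors, and $\Sigma$ is chosen before sampling. If $\Sigma=N^{-1}\sum_{i=1}^Nx_ix_i'$, then $\rho_2$ is the mean squared error of the fitted values over the whole population.

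We assume no moments, no density, and no relation between $\Sigma$ and the covariance of the rows. The law of the design may change arbitrarily with $n$.

By the *Gaussian design* we mean the one where the $x_i$ are i.i.d. $N(0,I_p)$ and $\Sigma=N^{-1}\sum_{i=1}^Nx_ix_i'$. If $n/N\to0$, everything we say about it also holds with $\Sigma=I_p$.

For $0<t<1$ and $0\le f<1$, define

$$\phi(t,f)=(1-t)\Bigg(1+\sqrt{\frac{t(1-f)}{1-tf}}\Bigg)^{-2}.$$

In particular, $\phi(t,0)=(1-\sqrt t)/(1+\sqrt t)$. Write $\ell_1,\dots,\ell_n$ for the leverage scores, i.e., the diagonal entries of the orthogonal projection onto the column space of $X$. Set $v(X)=n^{-1}\sum_{i=1}^n(\ell_i-p/n)^2$.

**Theorem 2.** *Fix $t\in(0,1)$, $f\in[0,1)$ and $\epsilon>0$. There is an $\eta=\eta(t,f,\epsilon)>0$ such that the following holds for every exchangeable design with $n\ge1/\eta$, $|p/n-t|\le\eta$ and $|n/N-f|\le\eta$.*

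*(a) $\mathbb P(\kappa\ge1-t+\epsilon)\le e^{-\eta\sqrt n}$.*

*(b) If $tf\le1/2$, then $\mathbb P(\kappa\ge\phi(t,f)+\epsilon)\le e^{-\eta\sqrt n}$.*

*(c) If $tf\le1/2$, then $\mathbb P\big(\kappa\ge\phi(t,f)-\eta\text{ and }v(X)\ge\epsilon\big)\le e^{-\eta\sqrt n}$.*

The condition $tf\le1/2$ says that, asymptotically, the population has at least $2p$ members. It always holds for i.i.d. rows. The next result shows that the constant in (b) is attained, and it gives the smallest possible worst-case error.

**Theorem 3.** *Let $n\to\infty$, $p/n\to t\in(0,1)$ and $n/N\to f\in[0,1)$, with $tf\le1/2$. Let $c_n\to c\in(0,\infty)$. Then every sequence of exchangeable designs satisfies*

$$\mathbb P\Big(W(c_n)\ge W_\infty\big(c,\phi(t,f)\big)-\epsilon\Big)\to1$$

*for each $\epsilon>0$. For the Gaussian design, $\kappa\to\phi(t,f)$ and $W(c_n)\to W_\infty(c,\phi(t,f))$ in probability.*

**Remark.** For i.i.d. rows and $t\ge1/9$, the bound for the James–Stein estimator is

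$$\frac{(1+\sqrt t)^2}{8\sqrt t\,(1-\sqrt t)}.$$

At $t=0.8$, the ratio used in the numerical example of Huber and Leeb (2013), this is about $4.75$.

The function $\phi$ decreases strictly from $1$ to $0$ in $t$, and it increases strictly to $1-t$ as $f\uparrow1$. Hence the equation $\phi(t,f)=1/2$ has a unique solution $t=t_*(f)$, and this solution increases with $f$. Some values, rounded where necessary, are as follows.

| $f$ | $0$ | $0.5$ | $0.8$ | $0.9$ | $\uparrow1$ |
|---|---|---|---|---|---|
| $t_*(f)$ | $1/9$ | $0.161$ | $0.232$ | $0.285$ | $\uparrow1/2$ |

Our last result needs no restriction on $tf$.

**Theorem 4.** *Let $n\to\infty$, $p/n\to t\in(0,1)$ and $n/N\to f\in[0,1)$.*

*(a) If $t>t_*(f)$, there is an $\epsilon=\epsilon(t,f)>0$ such that every sequence of exchangeable designs satisfies*

$$\mathbb P(W_{JS}>1+\epsilon)\to1. \tag{2}$$

*(b) If $t<t_*(f)$, the Gaussian design satisfies $\mathbb P(W_{JS}\le1)\to1$.*

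*(c) For each $v_0>0$, there is a $t_0=t_0(f,v_0)<t_*(f)$ with the following property. If $t>t_0$, then (2) holds, for some $\epsilon>0$, for every sequence of exchangeable designs with $\mathbb P(v(X)\ge v_0)\to1$.*

**Remark.** If $N=n$ and $\Sigma$ is the second-moment matrix of the population, then $\rho_2$ is the in-sample error, and the James–Stein estimator dominates for every design of rank $p$. One might therefore expect $t_*(f)$ to approach one as $f\uparrow1$. Its limit is $1/2$ instead. Once any fixed positive fraction of the population is withheld at random, dominance is lost for all $t>1/2$.

The main step in the proofs is Lemma B.3. It shows that the randomness of the sample forces the eigenvalues of the resolvent of $X'X$ to be spread out, by an amount governed by generalized leverage scores. This gives a differential inequality for the Stieltjes transform below the spectrum. The trace of $T$ supplies the initial condition, and $\lambda_{\max}(T)$ determines how long the solution must exist. Comparing the two bounds their ratio.

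## 4 Discussion

The constant of Huber and Leeb (2013) is a limit imposed by independent sampling itself. No choice of the regressor distribution, and no choice of the prediction covariance made in advance, can raise it. Under simple random sampling the best constant is $t_*(f)$. In both cases, uneven leverage scores, which can be computed from the training data, imply a strictly smaller threshold.

Our bounds concern the estimators $\hat\beta(c)$ and the worst case over $\beta$ for given $X$. They are compatible with the favorable result of Huber and Leeb for a parameter $\beta$ that is fixed before $X$ is drawn. We have not treated the boundary case $t=t_*(f)$, and we do not claim that the rate $e^{-\eta\sqrt n}$ is optimal. For $tf>1/2$ we prove that the James–Stein estimator fails to dominate, but we do not determine the smallest possible value of $W(c)$.

## Appendix A: Technical details for Section 2

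Results of Huber and Leeb (2013) are numbered as in the arXiv version. Let $\chi^2_k(\lambda)$ be chi-square with $k$ degrees of freedom and non-centrality $\lambda$, and set $e_{k,m}(\lambda)=\mathbb E[\chi_k^2(\lambda)^{-m}]$. Their Lemma B.3 states, for a fixed integer $m\ge1$ and for $k>2m$, that

$$(k+\lambda)^m e_{k,m}(\lambda)\to1\quad\text{as }k+\lambda\to\infty. \tag{3}$$

**Proof of Proposition 1.** Put $\zeta=(X'X)^{1/2}\beta$ and $\lambda=\zeta'\zeta$, and let $Z\sim N(\zeta,I_p)$. Propositions 1 and A.1 of Huber and Leeb (2013) state that $\rho_2(\hat\beta_{ML},\beta,X)=\operatorname{trace}(T)$, that

$$\rho_2(\hat\beta(c),\beta,X)=\operatorname{trace}(T)\Big(1-2cp\,\mathbb E\Big[\frac1{Z'Z}\Big]\Big)+(c^2p^2+4cp)\,\mathbb E\Big[\frac{Z'TZ}{(Z'Z)^2}\Big], \tag{4}$$

and that the last mean equals $\operatorname{trace}(T)e_{p+2,2}(\lambda)+\zeta'T\zeta\,e_{p+4,2}(\lambda)$. For given $\lambda$, the maximum of $\zeta'T\zeta$ is $\lambda\,\lambda_{\max}(T)$. Hence $W(c)=W_p(c,\kappa)$, where

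$$W_p(c,k)=1+\sup_{\lambda\ge0}\Big\{-2cp\,e_{p,1}(\lambda)+(c^2p^2+4cp)\Big(e_{p+2,2}(\lambda)+\frac{\lambda\,e_{p+4,2}(\lambda)}{pk}\Big)\Big\}.$$

This is non-increasing in $k$. Put $a=p/(p+\lambda)$. By (3), the quantities $p\,e_{p,1}$, $p^2e_{p+2,2}$ and $p\lambda\,e_{p+4,2}$ differ from $a$, $a^2$ and $a(1-a)$, respectively, by $o(1)$ as $p\to\infty$, uniformly in $\lambda$. This proves (b).

If $cp+4\le2p\kappa$, then (4) and the bound $Z'TZ\le\lambda_{\max}(T)Z'Z$ give $W(c)\le1$. Conversely, by (3), the product of $\lambda$ and the expression in braces converges to $c(cp+4-2pk)/k$ as $\lambda\to\infty$. So $W(c)>1$ if $cp+4>2p\kappa$. ∎

## Appendix B: Technical details for Section 3

The first three lemmas concern a fixed population $x_1,\dots,x_N\in\mathbb R^p$. For $J\subseteq\{1,\dots,N\}$, set $S_J=\sum_{i\in J}x_ix_i'$. We abbreviate $J\cup\{i\}$ and $J\setminus\{i\}$ by $J+i$ and $J-i$. Define

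$$\mathcal E=\{J:\lambda_{\min}(S_J)\ge1\}.$$

This family is closed under taking supersets.

Let $J_k$ be the set of the first $k$ elements of a uniform random permutation of $\{1,\dots,N\}$. Under $\mathbb P_\pi$, the random set $J$ contains each index independently with probability $\pi\in(0,1)$. It can be realized as $J_K$, where $K$ is an independent binomial variable with parameters $N$ and $\pi$. We write $\mathbb P_*$ and $\mathbb E_*$ for probability and expectation under $\mathbb P_\pi$ conditional on $J\in\mathcal E$.

The first lemma is a standard bounded-difference argument. Its use for spectral statistics follows Guntuboyina and Leeb (2009).

**Lemma B.1.** *Let $F$ satisfy $|F(J+i)-F(J)|\le2$ for all $J$ and $i$. Then, for each $\epsilon>0$,*

$$\mathbb P\big(|F(J_n)-\mathbb EF(J_n)|\ge\epsilon n\big)\le2e^{-\epsilon^2n/32}. \tag{5}$$

*If $\pi N/n\to1$ and $\mathbb P_\pi(\mathcal E)=e^{-o(n)}$, then $\mathbb E_*|F(J)-\mathbb EF(J_n)|=o(n)$. The condition on $F$ is satisfied by $|J|$ and by*

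$$F_1(J)=\sum_{j=1}^p\min\{1,1/\lambda_j(S_J)\},\qquad F_2(J)=\sum_{i\in J}(x_i'S_J^+x_i)^2,$$

*where $1/0=\infty$ and $S_J^+$ is the Moore–Penrose inverse.*

*Proof.* Reveal the permutation one element at a time. The conditional laws of $J_n$ for two values of the next element can be coupled, by a transposition, so that the two sets differ by at most one exchange. The martingale increments of $F(J_n)$ are thus at most $4$ in absolute value, and Azuma's inequality gives (5).

Next, $|F(J_K)-F(J_n)|\le2|K-n|$. So $\Delta=|F(J_K)-\mathbb EF(J_n)|/n$ has a bounded second moment. By (5) and Chernoff's bound, $\mathbb P(\Delta>\epsilon)$ is exponentially small in $n$ for each $\epsilon>0$. Therefore

$$\mathbb E_*\Delta\le\epsilon+\frac{\big(\mathbb E[\Delta^2]\,\mathbb P(\Delta>\epsilon)\big)^{1/2}}{\mathbb P_\pi(\mathcal E)}=\epsilon+o(1).$$

By interlacing, adding an index changes $F_1$ by at most one. For $F_2$, note that $x_i'S_J^+x_i$ is the minimum of $\sum_{j\in J}a_j^2$ subject to $\sum_{j\in J}a_jx_j=x_i$. These leverage scores lie in $[0,1]$, sum to the rank of $S_J$, and can only decrease when an index is added. The rank does not decrease, and the new score is at most one. So the old scores decrease by at most one in total, and $F_2$ changes by at most two. ∎

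For $J\in\mathcal E$, call $D\subseteq J$ *critical* if $|D|\le2$ and $J\setminus D\notin\mathcal E$. Let $M(J)$ be the largest number of pairwise disjoint critical sets. The union $C(J)$ of such a largest family has at most $2M(J)$ elements and meets every critical set. The next lemma uses a slight increase of the sampling rate, a device familiar from percolation theory, to make $M(J)$ small.

**Lemma B.2.** *Suppose that $n/N\to f<1$ and $\mathbb P(J_n\in\mathcal E)=e^{-o(\sqrt n)}$. Then $\pi=\pi(n)$ can be chosen so that $\pi N/n\to1$, $\mathbb P_\pi(\mathcal E)=e^{-o(\sqrt n)}$ and $\mathbb E_*M(J)=o(n)$.*

*Proof.* For $\pi_0=n/N$, the median of $K$ is $n$, so $\mathbb P_{\pi_0}(\mathcal E)\ge\mathbb P(J_n\in\mathcal E)/2$. Choose $\omega=\omega(n)\to0$ with $\omega\ge n^{-1/4}$ and $\mathbb P_{\pi_0}(\mathcal E)\ge e^{-\omega^3\sqrt n}$. Put

$$\delta=\frac1{\omega\sqrt n},\qquad r=\lceil\omega^2\sqrt n\,\rceil,\qquad\pi_k=\pi_0(1-\delta)^{-k}\quad(0\le k\le r).$$

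Since $r\delta\le2\omega$, we have $\pi_r/\pi_0\to1$, and $\pi_r<1$ for large $n$. The product of the $r$ ratios $\mathbb P_{\pi_{k-1}}(\mathcal E)/\mathbb P_{\pi_k}(\mathcal E)$ is at least $e^{-\omega^3\sqrt n}$. Hence one of them is at least $e^{-\omega}$, and we take $\pi=\pi_k$ for that $k$. By monotonicity, $\mathbb P_\pi(\mathcal E)\ge\mathbb P_{\pi_0}(\mathcal E)$.

Deleting each element of $J$ independently with probability $\delta$ turns $\mathbb P_{\pi_k}$ into $\mathbb P_{\pi_{k-1}}$. The remaining set can belong to $\mathcal E$ only if $J\in\mathcal E$ and no critical set is deleted entirely. Thus

$$e^{-\omega}\le\mathbb E_*\big[(1-\delta^2)^{M(J)}\big].$$

As $n\delta^2\to\infty$, it follows that $M(J)/n\to0$ in $\mathbb P_*$-probability. The convergence also holds in mean, because $M(J)\le|J|$ and $\mathbb E_*\big||J|-n\big|=o(n)$ by Lemma B.1. ∎

Fix $z\in(0,1)$. For $J\in\mathcal E$, define

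$$R_J=(S_J-zI_p)^{-1},\qquad H_{ij}(J)=x_i'R_Jx_j,\qquad J^\circ=\{i\in J:J-i\in\mathcal E\}.$$

The non-zero eigenvalues of the matrix $(H_{ij}(J))_{i,j\in J}$ are those of $S_JR_J$, so its norm is at most $1/(1-z)$. For $\gamma\ge0$, put

$$g_\gamma(h)=\frac{h^2}{1+\gamma(1-h)^2}.$$

**Lemma B.3.** *Suppose that $\mathcal E$ is non-empty, and let $\gamma=\pi/(1-\pi)$. Then $0\le H_{ii}(J)<1$ for $i\in J^\circ$. Moreover, for each $b\in\mathbb R$,*

$$\mathbb E_*\operatorname{trace}\big[(I_p-bR_J)^2\big]\;\ge\;\mathbb E_*\sum_{i\in J^\circ}g_\gamma(H_{ii}(J))-\frac{4\,\mathbb E_*M(J)}{(1-z)^2}.$$

*Proof.* For $J\in\mathcal E$ and $i\notin J$, put

$$d_i(J)=\frac1{1+H_{ii}(J)}\in(0,1],\qquad\theta_i(J)=\frac1{1+\gamma\,d_i(J)^2}.$$

For $J\notin\mathcal E$, put $\theta_i(J)=0$. If $J\in\mathcal E$ and $i\notin J$, the Sherman–Morrison formula and the definition of $\mathbb P_*$ give

$$R_{J+i}\,x_i=d_i(J)R_Jx_i,\qquad H_{ii}(J+i)=1-d_i(J),\qquad\mathbb P_*(J+i)=\gamma\,\mathbb P_*(J). \tag{6}$$

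Here $\mathbb P_*(J)$ is the mass of the single set $J$. The first claim follows.

For $J\in\mathcal E$, define

$$U_J=\sum_{i=1}^Nw_i(J)\,R_J^{1/2}x_ix_i'R_J^{1/2},\qquad w_i(J)=\begin{cases}\theta_i(J-i),&i\in J,\\-\gamma\,d_i(J)^2\,\theta_i(J),&i\notin J.\end{cases}$$

Write $G=\mathbb E_*\sum_{i\in J^\circ}g_\gamma(H_{ii}(J))$. We will show that

$$\begin{gathered}\mathbb E_*\operatorname{trace}(R_JU_J)=0,\qquad\mathbb E_*\operatorname{trace}(U_J)=G,\\ \mathbb E_*\operatorname{trace}(U_J^2)\le G+\frac{4\,\mathbb E_*M(J)}{(1-z)^2}.\end{gathered} \tag{7}$$

The lemma then follows by expanding $\mathbb E_*\operatorname{trace}[(I_p-bR_J-U_J)^2]\ge0$.

*Terms with one index.* Fix $i$, and group the sets into pairs $J$, $J+i$ with $i\notin J$. If $J\notin\mathcal E$, the pair contributes nothing, because $\mathbb P_*(J)=0$ and $\theta_i(J)=0$. Otherwise, write $d=d_i(J)$ and $\theta=\theta_i(J)$, so that $H_{ii}(J)=(1-d)/d$.

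By (6), the pair contributes

$$\mathbb P_*(J+i)\,(\theta d^2-d^2\theta)\,x_i'R_J^2x_i=0$$

to the mean of $w_i\,x_i'R^2x_i$. Its contributions to the means of $w_iH_{ii}$ and of $w_i^2H_{ii}^2$ are $\mathbb P_*(J+i)$ times

$$\theta(1-d)-\theta d(1-d)\qquad\text{and}\qquad\theta^2(1-d)^2+\gamma\theta^2d^2(1-d)^2,$$

respectively. Both expressions equal $\theta(1-d)^2=g_\gamma(H_{ii}(J+i))$. This proves the two equalities in (7). It also shows that the terms with $i=j$ in $\operatorname{trace}(U_J^2)=\sum_{i,j}w_iw_jH_{ij}^2$ have total mean $G$.

*Terms with two indices.* Fix $i\ne j$, and group the sets into quadruples $J$, $J+i$, $J+j$, $J+i+j$ with $i,j\notin J$. Only quadruples with $J+i+j\in\mathcal E$ contribute. Put

$$Q=\mathbb P_*(J+i+j)\,H_{ij}(J+i+j)^2,$$

and abbreviate $\theta_i=\theta_i(J)$, $\theta_i^+=\theta_i(J+j)$, $\theta_j=\theta_j(J)$ and $\theta_j^+=\theta_j(J+i)$.

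Suppose first that $J\in\mathcal E$. The Sherman–Morrison formula gives

$$H_{ij}(J+i+j)=d_j(J+i)H_{ij}(J+i)=d_j(J+i)\,d_i(J)\,H_{ij}(J)$$

and

$$\frac{d_j(J)}{d_j(J+i)}=\frac{d_i(J)}{d_i(J+j)}=1-d_i(J)d_j(J)H_{ij}(J)^2\in(0,1].$$

Let $\tau$ be the square of this ratio. The sets $J+i+j$, $J+i$, $J+j$ and $J$ contribute

$$Q\theta_i^+\theta_j^+,\qquad-Q\theta_i\theta_j^+,\qquad-Q\theta_i^+\theta_j,\qquad Q\tau\theta_i\theta_j$$

to the mean of $w_iw_jH_{ij}^2$. The sum of these four terms is

$$Q\big[(\theta_i-\theta_i^+)(\theta_j-\theta_j^+)-(1-\tau)\theta_i\theta_j\big].$$

Now $\theta_i^+=1/(1+\gamma d_i(J)^2/\tau)$ lies between $\tau\theta_i$ and $\theta_i$, and likewise for $j$. So the sum is at most $Q\theta_i\theta_j[(1-\tau)^2-(1-\tau)]\le0$.

Suppose next that $J\notin\mathcal E$. Then $\theta_i=\theta_j=0$, and the quadruple contributes $Q\theta_i^+\theta_j^+\le Q$. In this case $\{i,j\}$ is critical for $J+i+j$, so it meets $C(J+i+j)$. Summed over all ordered pairs $(i,j)$, these contributions are at most

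$$2\,\mathbb E_*\sum_{i\in C(J)}\sum_{j\in J}H_{ij}(J)^2\le\frac{4\,\mathbb E_*M(J)}{(1-z)^2}.$$

This completes the proof of (7). ∎

Like Mourtada (2022), we will apply Jensen's inequality to leverage scores. The function $g_\gamma$ need not be convex, but its tangents support it at the points we need.

**Lemma B.4.** *Let $0\le f<1$, $\gamma=f/(1-f)$ and $g=g_\gamma$. Then $g$ increases strictly from $0$ to $1$ on $[0,1]$. If $h\in(0,1)$ and $2fg(h)\le1$, then*

$$g(y)\ge g(h)+g'(h)(y-h)\qquad\text{for all }y\in[0,1].$$

*If $2fg(h)<1$, equality holds only at $y=h$.*

*Proof.* Monotonicity is clear. Let $q(y)=g(y)-g(h)-g'(h)(y-h)$. Then $[1+\gamma(1-y)^2]\,q(y)$ is a polynomial of degree at most three with a double root at $h$. It is therefore $(y-h)^2$ times an affine function, and it suffices to check the signs of $q(0)$ and $q(1)$. We have $q(0)=hg'(h)-g(h)\ge g(h)>0$, and

$$q(1)=\frac{(1+\gamma)(1-h)^2}{1+\gamma(1-h)^2}\,\big(1-2fg(h)\big).\qquad∎$$

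**Proof of Theorem 2.** Suppose that one of the three statements fails for every $\eta$. We then obtain a sequence of exchangeable designs with $n\to\infty$, $p/n\to t$ and $n/N\to f$, along which the event in question has probability $e^{-o(\sqrt n)}$. On that event, $\kappa\ge\alpha-o(1)$. Here $\alpha=1-t+\epsilon$ in case (a), $\alpha=\phi(t,f)+\epsilon$ in case (b), and $\alpha=\phi(t,f)$ in case (c).

*Step 1: Reduction to a fixed population.* Permute the $x_i$ independently at random, and condition on $(x_1,\dots,x_N,\Sigma)$. For some realization, the conditional probability of the event is at least the unconditional one. So we may assume that the population and $\Sigma$ are fixed and that the sample is $J_n$. Denote the event by $\mathcal B$.

Replacing $x_i$ by $\Sigma^{-1/2}x_i$, we may assume that $\Sigma=I_p$. Then $p\kappa=\sum_j\lambda_{\min}(S_{J_n})/\lambda_j(S_{J_n})$ on $\mathcal B$. Rescale the $x_i$ so that $1$ is a median of $\lambda_{\min}(S_{J_n})$ given $\mathcal B$. Neither operation changes $\kappa$ or the leverage scores.

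Now $\mathbb P(J_n\in\mathcal E)\ge\mathbb P(\mathcal B)/2$, so we can choose $\pi$ by Lemma B.2. The event $\mathcal B\cap\{\lambda_{\min}(S_{J_n})\le1\}$ also has probability at least $\mathbb P(\mathcal B)/2$, and on it $F_1(J_n)\ge p\kappa$. By (5), this forces $\mathbb EF_1(J_n)\ge p(\alpha-o(1))$. The second part of Lemma B.1 then gives

$$\liminf\;p^{-1}\,\mathbb E_*\operatorname{trace}(S_J^{-1})\ge\alpha. \tag{8}$$

In case (c), we have $F_2(J_n)/n=(p/n)^2+v(X)$ on $\mathcal B$. The same argument gives

$$\liminf\;n^{-1}\,\mathbb E_*F_2(J)\ge t^2+\epsilon. \tag{9}$$

*Step 2: Passage to the limit.* Along a subsequence, the $\mathbb E_*$-mean of the empirical eigenvalue distribution of $S_J^{-1}$ converges weakly to a probability measure $\nu$ on $[0,1]$. By (8), its mean $\bar a$ satisfies $\bar a\ge\alpha>0$. For $0<z<1$, put

$$m_k(z)=\int\Big(\frac{za}{1-za}\Big)^k\nu(\mathrm da)\quad(k=1,2),\qquad h(z)=t\,(1+m_1(z))>t.$$

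Then $p^{-1}\mathbb E_*\operatorname{trace}[(zR_J)^k]\to m_k(z)$.

For fixed $z$, let $\mu_{n,z}$ be the $\mathbb E_*$-mean of the measure on $[0,1]$ that puts mass $1/n$ at $H_{ii}(J)$ for each $i\in J^\circ$. We have $|J\setminus J^\circ|\le M(J)$, and $H_{ii}(J)\le1/(1-z)$ for $i\in J$. Also,

$$\sum_{i\in J}H_{ii}(J)=p+z\operatorname{trace}(R_J).$$

By Lemmas B.1 and B.2, the total mass of $\mu_{n,z}$ therefore tends to one, and its first moment tends to $h(z)$. Let $\mu_z$ be a weak limit along a further subsequence. Apply Lemma B.3 with $b=zm_1(z)/m_2(z)$, and recall that $\pi\to f$. With $g$ as in Lemma B.4, we obtain

$$\int g\,\mathrm d\mu_z\;\le\;t\Big(1-\frac{m_1(z)^2}{m_2(z)}\Big)\;<\;t. \tag{10}$$

Since $\mu_z$ is a probability measure on $[0,1]$ with mean $h(z)$, we have $h(z)\le1$. By Jensen's inequality, $h(z)\ge t/(1-z\bar a)$. Letting $z\uparrow1$ gives $\bar a\le1-t$, which is a contradiction in case (a).

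*Step 3: A differential inequality.* From now on, $tf\le1/2$. Let $h_*\in(0,1)$ solve $g(h_*)=t$. Lemma B.4 at $h_*$, together with (10), gives $t+g'(h_*)(h(z)-h_*)<t$. Hence $h(z)<h_*$, that is, $g(h(z))<t$. The strict form of Lemma B.4 thus applies at $h(z)$, and it gives

$$g(h(z))\le\int g\,\mathrm d\mu_z, \tag{11}$$

with equality only if $\mu_z$ is the point mass at $h(z)$.

Write $h=h(z)$. By (10) and (11), $m_2\ge t\,m_1^2/(t-g(h))$. Differentiation under the integral shows that $zh'=t(m_1+m_2)$. Since $tm_1=h-t$, we arrive at

$$zh'\;\ge\;(h-t)+\frac{(h-t)^2}{t-g(h)}\;=\;\frac{(h-t)(h-g(h))}{t-g(h)}. \tag{12}$$

*Step 4: Integration.* For $t\le y\le1$, define

$$\Psi(y)=\frac{(y-t)(1-y)}{y(1-fy)}.$$

The partial fraction decomposition

$$\frac1{y-g(y)}=\frac1y+\frac1{1-y}-\frac f{1-fy}$$

shows, for $t<y<h_*$, that

$$(\log\Psi)'(y)=\frac1{y-t}-\frac1{y-g(y)}=\frac{t-g(y)}{(y-t)(y-g(y))}>0.$$

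So (12) says that $\Psi(h(z))/z$ is non-decreasing on $(0,1)$. As $z\downarrow0$, we have $h(z)-t\sim t\bar az$. Consequently,

$$\frac{\Psi(h(z))}z\;\ge\;\bar a\,\frac{1-t}{1-tf}\qquad(0<z<1). \tag{13}$$

Put $L_\pm=\big(\sqrt{1-tf}\pm\sqrt{t(1-f)}\big)^2$. Then $0<L_-<L_+$, and

$$\phi(t,f)=\frac{1-tf}{1-t}\,L_-. \tag{14}$$

If $s=\Psi(y)$, then $(1-fs)y^2-(1+t-s)y+t=0$. Therefore

$$(s-L_-)(s-L_+)=(1+t-s)^2-4t(1-fs)\ge0.$$

Since $\Psi$ is continuous and $\Psi(t)=0$, it follows that $\Psi\le L_-$ on $[t,1]$. Letting $z\uparrow1$ in (13) and using (14), we get $\bar a\le\phi(t,f)$. This is a contradiction in case (b).

*Step 5: The case of equality.* In case (c), we now have $\bar a=\phi(t,f)$. The non-decreasing function $\Psi(h(z))/z$ lies between $L_-$ and $L_-/z$, so it is constant. Equality thus holds in (12), and hence in (11), for every $z$. So $\mu_z$ is the point mass at $h(z)$.

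For $i\in J\in\mathcal E$, we have $x_i'S_J^{-1}x_i\le H_{ii}(J)$. Hence

$$n^{-1}\mathbb E_*F_2(J)\le\int y^2\,\mu_{n,z}(\mathrm dy)+n^{-1}\mathbb E_*M(J).$$

The right-hand side converges to $h(z)^2$ along the subsequence that defines $\mu_z$. By (9), $t^2+\epsilon\le h(z)^2$ for all $z\in(0,1)$. This is impossible, because $h(z)\to t$ as $z\downarrow0$. ∎

The limits behind the next lemma are those of the classical ensemble studied by Wachter (1980). We include a short derivation of the bound that we need.

**Lemma B.5.** *If $p/n\to t\in(0,1)$ and $n/N\to f\in[0,1)$, the Gaussian design satisfies $\kappa\ge\phi(t,f)-o_P(1)$. For $f=0$, the same holds with $\Sigma=I_p$.*

*Proof.* Let $S=X'X$. By Lemma B.2 of Huber and Leeb (2013), $\operatorname{trace}(S^{-1})\to t/(1-t)$, and the extreme eigenvalues of $S/n$ converge to $(1\pm\sqrt t)^2$. This proves the claim for $\Sigma=I_p$. That lemma also covers aspect ratio zero. So, for $f=0$, all eigenvalues of $N^{-1}\sum_{i\le N}x_ix_i'$ converge to one, and the case $f=0$ is complete.

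Let $f>0$. We have $N\operatorname{trace}(T)=p+\sum_{i>n}x_i'S^{-1}x_i$. Given $S$, the sum has mean $(N-n)\operatorname{trace}(S^{-1})$ and variance $2(N-n)\operatorname{trace}(S^{-2})$. By Chebyshev's inequality,

$$\operatorname{trace}(T)\to tf+\frac{(1-f)t}{1-t}=\frac{t(1-tf)}{1-t}$$

in probability. In view of (14), it remains to show that $1/(N\lambda_{\max}(T))\ge fL_--o_P(1)$.

Let $\mathcal V\subseteq\mathbb R^N$ be the column space of the matrix with rows $x_1',\dots,x_N'$. This is a uniformly distributed subspace of dimension $p$. The quantity $1/(N\lambda_{\max}(T))$ is the minimum of $\sum_{i\le n}y_i^2$ over unit vectors $y\in\mathcal V$.

We use Corollary 3.4 of Gordon (1988). Let $D$ be a closed subset of the unit sphere, and let $w(D)=\mathbb E\sup_{y\in D}\xi'y$ with $\xi\sim N(0,I_N)$. Let $\sigma_k\sim\sqrt k$ be the mean length of a standard Gaussian $k$-vector. The corollary states that, if $w(D)<\sigma_{N-p}$, then $\mathcal V$ meets $D$ with probability at most $3.5\exp(-(\sigma_{N-p}-w(D))^2/18)$.

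Choose acute angles $a_2<a_1$ with $\sin^2a_1=f$ and $\sin^2a_2=tf$. Then $\sin^2(a_1-a_2)=fL_-$. For $0<a<a_1-a_2$, let $D$ be the set of unit vectors with $\sum_{i\le n}y_i^2\le\sin^2a$. Split $\xi$ into its first $n$ coordinates $\xi^{(1)}$ and the remaining coordinates $\xi^{(2)}$. Then

$$\frac{w(D)}{\sqrt N}=\mathbb E\max_{0\le s\le a}\frac{\|\xi^{(1)}\|\sin s+\|\xi^{(2)}\|\cos s}{\sqrt N}\;\to\;\cos(a_1-a).$$

This limit is smaller than $\cos a_2=\lim\sigma_{N-p}/\sqrt N$. So $\mathcal V$ misses $D$ with probability tending to one. Letting $a\uparrow a_1-a_2$ finishes the proof. ∎

**Proof of Theorem 3.** Fix $k\in(\phi(t,f),1)$. By Theorem 2(b), $\kappa\le k$ with probability tending to one. On that event, Proposition 1(b) gives $W(c_n)\ge W_p(c_n,k)$, and the right-hand side converges to $W_\infty(c,k)$. Since $W_\infty$ is continuous, the lower bound follows on letting $k\downarrow\phi(t,f)$.

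For the Gaussian design, Theorem 2(b) and Lemma B.5 give $\kappa\to\phi(t,f)$ in probability. Proposition 1(b) then gives the limit of $W(c_n)$. ∎

**Proof of Theorem 4.** By Proposition 1(b) and (1), relation (2) holds whenever $\mathbb P(\kappa\le k)\to1$ for some $k\in(0,1/2)$. Any positive $\epsilon<1/(4k(1-k))-1$ will do.

For (a), suppose first that $tf\le1/2$. Then $\phi(t,f)<1/2$, and Theorem 2(b) provides such a $k$. If $tf>1/2$, then $1-t<1/2$, and Theorem 2(a) provides one.

For (b), we have $\phi(t,f)>1/2$. So the claim follows from Lemma B.5 and Proposition 1(a).

For (c), note that $t_*(f)f<1/2$. Take $\eta=\eta(t_*(f),f,v_0)$ from Theorem 2, where we may assume that $\eta<1/9$, and put $t_0=t_*(f)-\eta$. If $t_0<t\le t_*(f)$, then Theorem 2(c) shows that $\mathbb P(\kappa\le1/2-\eta)\to1$. If $t>t_*(f)$, part (a) applies. ∎
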